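\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\op}[1]{\text{\normalfont\scshape #1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sent}{sent}

\begin{document}
\title{How Many Priority Orders Does a Switch\\ with Class Segregation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a switch with class segregation, every queue has a bounded capacity and holds packets of a single positive value, and the goal is to send as much value as possible. The 2-competitive algorithm \op{greedy} of Al-Bawani and Souza is strict priority with the queues ordered by value. We keep the strict priority scheduler, but let the operator prepare a list of $K$ orders. One of them is drawn at random before the traffic starts and is never changed. How long does the list have to be?

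We show that the threshold is at $\log N$, where $N$ is the largest number of queues whose values, and whose capacities, agree within a factor of 2. For every switch and every fixed $\varepsilon>0$, some list of $O(\log (2N))$ orders is $(e/(e-1)+\varepsilon)$-competitive against an oblivious adversary; the hidden constant is exponential in a power of $1/\varepsilon$. As $N\to\infty$, the constant $e/(e-1)$ is optimal among all online algorithms. Conversely, for every switch and any $K=o(\log N)$ orders, there is one input on which all of them have ratio at least $2-o(1)$.
\end{abstract}

\section{Introduction}
Switches that support Quality of Service commonly keep different classes of traffic in different queues and serve them by \emph{strict priority}: the queues are put in a fixed order, and the first non-empty one sends. Such a scheduler is easy to build, because it only has to know which queues are empty. It also shields each queue from all the traffic that is ranked below it.

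Al-Bawani and Souza~\cite{AS13} analyzed this architecture competitively. Their algorithm \op{greedy} orders the queues by packet value. It is close to optimal when the values are far apart, but its competitive ratio approaches 2 when many queues have similar values. Better ratios are known to be possible, with algorithms that track the traffic or that draw an independent random rank for every queue.

We ask how much can be gained by the smallest change to \op{greedy}. The scheduler stays as it is, and the operator picks its order at random from a short list. A list might contain, say, the order by value and a second order that reverses the queues of similar value. We determine the length at which such lists start to help, and find that at the same order of magnitude they can already be nearly optimal.

\paragraph{Model and Notation.} A \emph{switch} has $n$ queues. Queue $j$ holds up to $B_j\ge 1$ packets, all of value $v_j>0$. Several queues may have the same value. In each step $t=1,2,\dots$, any number of packets arrive one after another, each at a specified queue, and then at most one packet is sent. An input $\sigma$ has finitely many packets. The \emph{benefit} $\op{alg}(\sigma)$ of an algorithm is the total value it sends, and \op{opt} is an optimal offline algorithm. A randomized algorithm is \emph{$c$-competitive} if $\op{opt}(\sigma)\le c\cdot\E[\op{alg}(\sigma)]$ for every fixed $\sigma$.

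For an order $\pi$ of the queues, the algorithm $\op{prio}_\pi$ accepts every packet for which there is room, and always sends from the first non-empty queue in $\pi$. A \emph{list} of orders, possibly with repetitions, defines the algorithm that draws $\pi$ uniformly from the list and runs $\op{prio}_\pi$ on the whole input. The list may depend on the values and the capacities. Let $\rho(K)$ be the best competitive ratio of a list of at most $K$ orders for the given switch.

A set of queues is \emph{similar} if any two of its values, and any two of its capacities, differ by a factor of at most 2. Throughout, $N$ is the size of a largest similar set, and $\log$ is the binary logarithm.

\paragraph{Related Work.} \op{greedy} is 2-competitive on every switch~\cite{AS13}, so $\rho(K)\le 2$. If the values $v_1<\dots<v_n$ are distinct, it is $(1+r)$-competitive with $r=\max_i v_i/v_{i+1}$. This was shown in~\cite{AS13} for equal capacities, and by Itoh and Yoshimoto~\cite{IY} for arbitrary ones. Kawahara, Kobayashi and Maeda~\cite{KKM} found the exact ratio for equal capacities.

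For $n$ queues with equal values and equal capacities $B$, Azar and Richter~\cite{AR05} gave a randomized algorithm with ratio $e/(e-1)+o(1)$. Azar and Litichevskey~\cite{AL06} gave a deterministic one whose ratio tends to $e/(e-1)$ for $B\gg\log n$. Neither keeps a fixed order of the queues. Schmidt~\cite{Sch05} proposed strict priority with a uniformly random order and claimed a ratio of $3/2$. Bienkowski~\cite{Bie14} refuted this by proving a lower bound of $e/(e-1)$, for large $n$, against all randomized and even fractional algorithms.

A random priority order is the idea behind the \op{ranking} algorithm for online bipartite matching~\cite{KVV90} and its vertex-weighted version~\cite{AGKM11}. Hathcock et al.~\cite{HJPSZ24} extended it to weighted agents whose utilities are matroid rank functions. The sets of steps in which a single queue can send form a transversal matroid, so their result yields an $e/(e-1)$-competitive distribution over priority orders for any switch. It uses an independent rank for each queue, and hence $n!$ orders when the values are equal.

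The randomness needed for online matching has also been studied. D\"urr, Konrad and Renault~\cite{DKR16} approach the optimal ratio with a constant number of independent bits per offline vertex, and give a lower bound for algorithms that choose among few rankings. With $k$ offline vertices, $(1\pm o(1))\log\log k$ bits are necessary~\cite{PB19} and sufficient~\cite{BNW23} to beat ratio 2; the algorithm of Buchbinder, Naor and Wajc~\cite{BNW23} obtains a $0.524$ fraction of the optimum with vertex weights. Feng et al.~\cite{FTWW26} study a random choice between two opposite orders on convex bipartite graphs. These results do not answer our question. When a switch is written as a matching problem, the offline vertices are the packets, whose number is unbounded, and a matching algorithm need not keep a fixed order of the queues. Lower bounds do not transfer either, since an adversary can withdraw a packet from a switch only by supplying a new one.

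\paragraph{Our Contribution.} We prove two bounds that hold for each switch individually. For every $\varepsilon\in(0,1)$,
\[
\rho(K)\le \frac{e}{e-1}+\varepsilon \qquad\text{if}\quad K\ge 2^{\mathrm{poly}(1/\varepsilon)}\log (2N)
\]
(Theorem~\ref{thm:upper}), and for $N\ge4$,
\[
\rho(K)\ge 2-60\sqrt{\frac{K+\log\log N}{\log N}}
\]
(Theorem~\ref{thm:lower}). Thus, along any sequence of switches with $N\to\infty$, the ratio $\rho(K)$ tends to 2 if $K=o(\log N)$, and to the best ratio of any online algorithm, $e/(e-1)$, if $K=\omega(\log N)$ (Corollary~\ref{cor:threshold}). We do not determine the ratio inside the window $K=\Theta(\log N)$, and we have not optimized the dependence on $\varepsilon$.

For distinct values we have $N\le 1+1/(1-r)$. Hence, for fixed $\varepsilon$, a list of $O(\log\frac{2}{1-r})$ orders suffices, whatever the number of queues and their capacities. As $r\to1$, this order of growth is necessary for $n\ge 1/(1-r)$ queues of equal capacity whose consecutive values have ratio $r$.

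The lower bound holds even if the order is chosen from the list with knowledge of the input. It also holds for arbitrarily large capacities, where the algorithm of~\cite{AL06} needs no randomness at all. It therefore measures the cost of keeping the order fixed.

For the upper bound, we hash the queues into a bounded number of groups per value class and rank the groups at random. The ranks are analyzed by the gain-sharing argument of Devanur, Jain and Kleinberg~\cite{DJK13}, with one rank for many packets as in~\cite{HJPSZ24} and finitely many rank levels as in~\cite{DKR16}. The new difficulty lies inside a group. Two given queues rarely share a group, but a queue can be delayed by traffic from arbitrarily far in the past, and the steps left to a group depend on the hash function. We handle both issues with a maximal inequality for hash collisions (Lemma~\ref{lem:maximal}), which covers all time scales at once.

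\section{An Online Algorithm \op{shuffle}}
The algorithm has an integer parameter $L\ge2$. Let
\[
\beta=1+\frac1L,\qquad \lambda=\frac{L+1}{L+2},\qquad \delta=L^{-8},\qquad M=\lceil\log L\rceil+2 .
\]
\op{shuffle} builds an order $\pi$ in three stages and then runs $\op{prio}_\pi$.
\begin{enumerate}[(1)]
\item \emph{Chains.} Queue $j$ has \emph{value class} $\lfloor\log_\beta v_j\rfloor$ and \emph{size class} $\lfloor\log B_j\rfloor$. Queues that share both classes are similar, so we can give them distinct numbers from $\{1,\dots,N\}$. The \emph{label} of a queue consists of its number and its size class modulo $M$. Let $\Sigma$ be the set of the $NM$ possible labels. A \emph{chain} consists of all queues with a given value class and a given label, ordered by increasing capacity.

\item \emph{Groups.} Fix a list $H$ of functions $h:\Sigma\to\{1,\dots,2/\delta\}$ such that any two distinct labels have the same image under at most $\delta|H|$ of them. Draw $h$ uniformly from $H$. A \emph{group} $G$ consists of all chains with a given value class $c$ whose labels have a given image $g$. Its chains are placed one after another in a fixed order. The \emph{weight} of $G$ is $w_G=\beta^c$, and its \emph{color} is $(g,\,c \bmod L^2)$.

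\item \emph{Scores.} Each color $\kappa$ independently draws a uniform \emph{level} $\ell_\kappa\in\{0,\dots,L\}$. A group $G$ of color $\kappa$ has level $\ell_G=\ell_\kappa$ and \emph{score} $w_G(1-\lambda^{\ell_G})$. The order $\pi$ lists the groups by non-increasing score, breaking ties by a fixed order of the groups.
\end{enumerate}

A suitable $H$ exists with $|H|=\lceil 12\delta^{-1}\ln(2|\Sigma|)\rceil$. Indeed, choose that many functions uniformly at random. By the Chernoff bound, a given pair of labels violates the condition with probability at most $e^{-\delta|H|/6}\le(2|\Sigma|)^{-2}$, and a union bound applies. There are $2L^{10}$ colors, so \op{shuffle} draws uniformly from a list of $|H|(L+1)^{2L^{10}}$ orders.

\begin{theorem}\label{thm:upper}
On every switch, \op{shuffle} uses a list of $2^{O(L^{10}\log L)}\log(2N)$ orders, and for all sufficiently large $L$ its competitive ratio is at most $e/(e-1)+O(1/L)$. All implied constants are absolute.
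\end{theorem}

We fix an input $\sigma$ and a schedule of \op{opt} that sends every packet it accepts. For a set $X$ of queues, let $P_X$ be the set of packets that arrive at $X$, let $P^*_X\subseteq P_X$ be those that \op{opt} accepts, and let $O_X$ be the set of steps in which \op{opt} sends from $X$.

Given an order, a set $P$ of packets and a set $A$ of steps, the \emph{run} $(P,A)$ is the execution of strict priority in which only the packets of $P$ arrive and sending is allowed only in the steps of $A$. Let $\sent(P,A)$ be the number of packets it sends. We will often use the following property of strict priority.

\begin{observation}\label{obs:isolation}
In any run, a set $X$ of queues that are consecutive in the order behaves as if it were alone and could send exactly in the allowed steps that the queues before $X$ leave unused.
\end{observation}

\begin{lemma}\label{lem:monotone}
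Fix an order, and let $P\subseteq P'$ and $A\supseteq A'$. At all times, every queue is at most as long in the run $(P,A)$ as in the run $(P',A')$. Moreover, $\sent(P,A)$ is non-decreasing in both arguments.
\end{lemma}
\begin{proof}
Arrivals clearly preserve the inequality between the lengths. Suppose that the second run sends from queue $j$. Then the step is allowed in both runs, and the queues before $j$ are empty in both. If $j$ has the same length in both runs, the first run therefore sends from $j$ too. This proves the first claim by induction.

A run sends in an allowed step exactly if some queue is non-empty, so adding packets cannot decrease $\sent$. After allowing more steps, the queues are no longer than before. Hence at least as many packets are accepted and at most as many are left over, so $\sent$ does not decrease.
\end{proof}

\subsection{A Single Chain}
Within a chain, size classes are at least $M$ apart. The queues that precede a queue of size class $d$ thus have total capacity less than $2^{d-M+1}+2^{d-2M+1}+\dots\le 2^{d-M+2}\le 2^d/L$. If we rename the queues of the chain $1,2,\dots$ in their order, then
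\begin{equation}\label{eq:chain}
\sum_{i<j}B_i\le B_j/L\qquad\text{for all } j .
\end{equation}
The next lemma shows that a chain therefore needs no randomization.

\begin{lemma}\label{lem:chain}
Let $P$ be a set of packets that arrive at one chain, and let $A$ be a set of steps. No schedule sends more than $\beta\cdot\sent(P,A)$ packets of $P$ in the steps of $A$.
\end{lemma}
\begin{proof}
Suppose that the run $(P,A)$ does not end with empty queues, and consider the last moment at which they are all empty. From then on the run sends in every step of $A$, so no schedule sends more of the packets that arrive later. We may delete these packets, and so we assume that the run sends all it accepts.

View the run as a sequence of arrive events and send events, with one send event for each step of $A$. A \emph{$j$-period} starts with an arrival that finds the queues $1,\dots,j$ empty and goes to one of them. It ends with the next send event after which they are all empty. If queue $j$ rejects a packet during a $j$-period, then the initial part of the period, up to and including the last such rejection, is a \emph{$j$-block}. Let $I_i$ be the union of all $j$-blocks with $j\ge i$. A \emph{component} of $I_i$ is a maximal interval of events in $I_i$. We have $I_1\supseteq I_2\supseteq\cdots$, and:
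\begin{enumerate}[(i)]
\item queue $i$ is empty just before each component of $I_i$;
\item at each send event in $I_1$, the run sends from a queue $i$ such that the event lies in $I_i$;
\item queue $i$ rejects no packet outside $I_i$.
\end{enumerate}
Let $f$ be the number of send events in $I_1$. For a component $J$ of $I_i$, let $x_{i,J}$ be the length of queue $i$ at the end of $J$. We count, over all $i$, the packets accepted by queue $i$ during $I_i$. By (i) and (ii), the run accepts $f+\sum_{i,J}x_{i,J}$ of them. Any schedule accepts at most $f+\sum_{i,J}B_i$ of them. By (iii), its total advantage over the run is thus at most $\sum_{i,J}(B_i-x_{i,J})$.

A component of $I_i$ ends with the last event of a $j$-block for some $j\ge i$, and if $j=i$, then $x_{i,J}=B_i$. By \eqref{eq:chain}, the advantage is at most the sum of $B_j/L$ over all $j$ and all $j$-blocks. Each $j$-block lies in its own $j$-period, during which the run sends at least $B_j$ packets from queue $j$. Hence the advantage is at most $\sent(P,A)/L$.
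\end{proof}

\subsection{A Single Value Class}
Next, we bound the harm that the chains of one group do to each other. We start with a statement about words. Let $a_1\dots a_k$ be a word over $\Sigma$, and let $0<\gamma\le1$. We say that position $x$ \emph{collides} with position $u$ if $a_x\ne a_u$ and $h(a_x)=h(a_u)$. Position $u$ is \emph{exposed} if there is an interval $I$ with right endpoint $u$ in which at least $\gamma|I|$ positions collide with $u$.

For a single interval, Markov's inequality bounds the probability of this event by $\delta/\gamma$. A union bound over dyadic lengths would lose a factor of $\log k$, and $k$ is unbounded. On average over the positions, this loss can be avoided.

\begin{lemma}\label{lem:maximal}
If $\Pr[h(a)=h(a')]\le\delta$ for all labels $a\neq a'$, then the expected number of exposed positions is at most $13\sqrt\delta\,k/\gamma$.
\end{lemma}
\begin{proof}
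All intervals are intervals of integers; integers outside $[1,k]$ carry no label. We use the standard covering fact that any finite family of intervals has a subfamily with the same union in which no point is covered more than twice. For a finite set $Z$ of integers, let $\langle Z\rangle_\gamma$ be the union of all intervals $I$ with $|Z\cap I|\ge\gamma|I|$. The covering fact gives the Hardy--Littlewood bound
\begin{equation}\label{eq:HL}
|\langle Z\rangle_\gamma|\le 2|Z|/\gamma .
\end{equation}

Put $\eta=\sqrt\delta$. For a label $a$, let $Z_a$ be the set of its positions, and let $W_a=\langle Z_a\rangle_\eta$. For $u\in Z_a$, let $J_u$ be the shortest interval with right endpoint $u$ that is not contained in $W_a$. By the definition of $W_a$,
\begin{equation}\label{eq:sparse}
|Z_a\cap J_u|<\eta|J_u| .
\end{equation}
Neither $W_a$ nor $J_u$ depends on $h$. Let $Y_a$ be the set of positions whose label differs from $a$ but has the same image under $h$.

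Let $u\in Z_a$ be exposed, with witnessing interval $I$. Then $I\subseteq W_a$ or $I\supseteq J_u$. We distinguish three cases.

(1) $I\subseteq W_a$. Then $u\in\langle Y_a\cap W_a\rangle_\gamma$. We have $\E|Y_a\cap W_a|\le\delta|W_a|$. Applying \eqref{eq:HL} twice, the expected number of such positions is at most
\[
\sum_a \frac{2\delta}{\gamma}\cdot\frac{2|Z_a|}{\eta}=\frac{4\eta k}{\gamma}.
\]

(2) $I\supseteq J_u$ and $|Y_a\cap J_u|\ge\eta|J_u|$. By Markov's inequality, this has probability at most $\delta/\eta=\eta$ for each $u$. The expected number of such positions is at most $\eta k$.

(3) $I\supseteq J_u$ and $|Y_a\cap J_u|<\eta|J_u|$. Fix $h$ and an image $g$, and let $V_g$ be the set of positions whose labels are mapped to $g$. For each $u\in V_g$ that falls into this case, \eqref{eq:sparse} gives $|V_g\cap J_u|<2\eta|J_u|$, and we have $J_u\subseteq I\subseteq\langle V_g\rangle_\gamma$. Cover all these $u$ by a subfamily of the intervals $J_u$ that covers no point more than twice. Their number is then at most
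\[
2\eta\cdot 2|\langle V_g\rangle_\gamma|\le 8\eta|V_g|/\gamma .
\]
The sum over all $g$ is at most $8\eta k/\gamma$.

Adding the three bounds proves the lemma.
\end{proof}

For a group $G$ and a set $A$ of steps, we define the \emph{deficit}
\[
\Delta_G(A)=\max\bigl\{0,\ |O_G\cap A|-\beta\cdot\sent(P_G,A)\bigr\}.
\]
It depends on $h$ but not on the levels. Let $T_c$ be the number of packets of value class $c$ that \op{opt} sends. The following lemma allows $A$ to be chosen after $h$.

\begin{lemma}\label{lem:class}
For every value class $c$,
\[
\E_h\Bigl[\,\max_A\sum_{G\text{ of class }c}\Delta_G(A)\Bigr]\le 30\,T_c/L^2 .
\]
\end{lemma}
\begin{proof}
List in time order the $2T_c$ events at which \op{opt} accepts or sends a packet of class $c$, and write down the label of the queue for each. This word does not depend on $h$. Put $\gamma=\delta^{1/4}=L^{-2}$.

Fix $h$ and $A$. Let $A'$ be the set of steps of $A$ in which \op{opt} sends a packet of class $c$. We identify these steps with their positions in the word. Call $u\in A'$ \emph{thin} if some interval $I\subseteq[1,2T_c]$ with right endpoint $u$ satisfies $|A'\cap I|<\gamma|I|$. By the covering fact, at most $4\gamma T_c$ positions are thin.

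Let $G$ be a group of class $c$. By Lemma~\ref{lem:monotone}, $\sent(P_G,A)\ge\sent(P^*_G,A')$. Consider the run $(P^*_G,A')$. For a chain $X$ of $G$, let $A_X$ be the set of steps of $A'$ that the chains before $X$ leave unused. There is a schedule that sends $|O_X\cap A_X|$ packets of $P^*_X$ in $A_X$: it imitates \op{opt}, but accepts only the packets that \op{opt} sends in $A_X$. By Observation~\ref{obs:isolation} and Lemma~\ref{lem:chain}, the run sends at least $|O_X\cap A_X|/\beta$ packets from $X$. Summing over the chains of $G$, we get
\[
\Delta_G(A)\le\sum_{X}\bigl|(O_X\cap A')\setminus A_X\bigr| .
\]

Take $u\in(O_X\cap A')\setminus A_X$. At $u$, the run sends from a chain before $X$. Consider the last moment before $u$ at which all chains before $X$ were empty, and let $s$ be the position of the arrival that ended it. In every step of $A'\cap[s,u]$, the run sends a packet of these chains, and that packet arrived in $[s,u]$. The position of its arrival collides with $u$. So at least $|A'\cap[s,u]|$ positions of $[s,u]$ collide with $u$, and hence $u$ is thin or exposed.

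The sets $O_X$ are disjoint, so $\sum_G\Delta_G(A)$ is at most $4\gamma T_c$ plus the number of exposed positions. This bound does not depend on $A$. By Lemma~\ref{lem:maximal}, its expectation is at most $4\gamma T_c+26\sqrt\delta\,T_c/\gamma=30\gamma T_c$.
\end{proof}

\subsection{The General-valued Case}
We now fix $h$ and analyze the random levels. Let $n_G$ be the number of packets that \op{shuffle} sends from group $G$. Let $n^+_G$ be the number it sends from groups that have the color of $G$ and a higher value class. These classes exceed that of $G$ by multiples of $L^2$, and $\beta^{L^2}\ge L+1$. Therefore
\begin{equation}\label{eq:higher}
\sum_G w_Gn^+_G\le\sum_{i\ge1}\beta^{-iL^2}\cdot\sum_G w_Gn_G\le\frac1L\sum_G w_Gn_G .
\end{equation}

Let $\theta(t)$ be the score of the group from which \op{shuffle} sends in step $t$, or $0$ if it sends nothing. For a color $\kappa$, define $\theta_\kappa(t)$ in the same way for the input from which all packets of color $\kappa$ have been removed. This quantity does not depend on $\ell_\kappa$. By Lemma~\ref{lem:monotone} and Observation~\ref{obs:isolation},
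\begin{equation}\label{eq:theta}
\theta(t)\ge\theta_\kappa(t),\qquad\text{with equality for all $t$ if }\ell_\kappa=0 .
\end{equation}
For a group $G$ of color $\kappa$ and $1\le\ell\le L$, let
\[
A_{G,\ell}=\{t:\ \theta_\kappa(t)<w_G(1-\lambda^\ell)\}.
\]

\begin{lemma}\label{lem:offered}
If $\ell_G=\ell\ge1$, then $\beta(n_G+n^+_G)\ge|O_G\cap A_{G,\ell}|-\Delta_G(A_{G,\ell})$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the color of $G$. The groups before $G$ consist of a set $F$ of groups of other colors and the set $F^+$ of groups of color $\kappa$ with a higher value class. Remove the packets of $F^+$ from the input. Then $F$ behaves as on the input without color $\kappa$. All its scores are at least $w_G(1-\lambda^\ell)$, so it uses no step of $A_{G,\ell}$. By Observation~\ref{obs:isolation} and Lemma~\ref{lem:monotone}, $G$ sends at least $\sent(P_G,A_{G,\ell})$ packets.

Now put the packets of $F^+$ back. By Lemma~\ref{lem:monotone}, the number of packets sent from $F$, $F^+$ and $G$ together does not decrease. The queues of $F$ can only become longer, so the number of packets that $F$ accepts, and hence sends, does not increase. Thus $n_G+n_G^+\ge\sent(P_G,A_{G,\ell})$, and the claim follows from the definition of the deficit.
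\end{proof}

\begin{lemma}\label{lem:deficit}
For every $h$ and every value class $c$, with the expectation taken over the levels,
\[
\E\Bigl[\sum_{G\text{ of class }c,\ \ell_G\ge1}\Delta_G(A_{G,\ell_G})\Bigr]\le L\cdot\max_A\sum_{G\text{ of class }c}\Delta_G(A).
\]
\end{lemma}
\begin{proof}
For $1\le\ell\le L$, let $A_\ell=\{t:\theta(t)<\beta^c(1-\lambda^\ell)\}$. This set is the same for all groups of class $c$. For such a group $G$, the set $A_{G,\ell}$ is independent of $\ell_G$, and by \eqref{eq:theta} it equals $A_\ell$ whenever $\ell_G=0$. Hence
\[
\E\bigl[\mathbf 1_{\ell_G=\ell}\,\Delta_G(A_{G,\ell})\bigr]=\E\bigl[\mathbf 1_{\ell_G=0}\,\Delta_G(A_{G,\ell})\bigr]\le\E\bigl[\Delta_G(A_\ell)\bigr].
\]
Summing over $G$ and over $\ell$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The length of the list was computed above. For the ratio, we split the weight $w_G$ of each sent packet into its score and the remainder $w_G\lambda^{\ell_G}$. This gives
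\[
\op{shuffle}(\sigma)\ge\sum_Gw_Gn_G=\sum_t\theta(t)+\sum_Gw_G\lambda^{\ell_G}n_G .
\]
Using \eqref{eq:higher} and then Lemma~\ref{lem:offered}, we obtain
\begin{align}
\beta^2\,\op{shuffle}(\sigma)&\ge\sum_t\theta(t)+\sum_Gw_G\lambda^{\ell_G}\beta(n_G+n_G^+)\nonumber\\
&\ge\sum_t\theta(t)+\sum_{G:\,\ell_G\ge1}w_G\lambda^{\ell_G}|O_G\cap A_{G,\ell_G}|-\sum_{G:\,\ell_G\ge1}w_G\Delta_G(A_{G,\ell_G}).\label{eq:main}
\end{align}

Consider a group $G$ of color $\kappa$ and a step $t\in O_G$, and condition on the levels of all other colors. Let $i$ be the largest number in $\{0,\dots,L\}$ with $w_G(1-\lambda^i)\le\theta_\kappa(t)$. Then $\theta(t)\ge w_G(1-\lambda^i)$ by \eqref{eq:theta}, and $t\in A_{G,\ell}$ for all $\ell>i$. Since $\lambda/(1-\lambda)=L+1$, the expected contribution of $t$ to the first two sums in \eqref{eq:main} is at least
\[
w_G\Bigl(1-\lambda^i+\frac1{L+1}\sum_{\ell=i+1}^L\lambda^\ell\Bigr)=w_G(1-\lambda^L).
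\]
So these two sums together have expectation at least $(1-\lambda^L)\sum_c\beta^cT_c$, for every $h$. By Lemmas~\ref{lem:deficit} and~\ref{lem:class}, the last sum in \eqref{eq:main} has expectation at most $(30/L)\sum_c\beta^cT_c$, over the levels and $h$. Finally, $\op{opt}(\sigma)\le\beta\sum_c\beta^cT_c$. For large $L$ we conclude that
\[
\frac{\op{opt}(\sigma)}{\E[\op{shuffle}(\sigma)]}\le\frac{\beta^3}{1-\lambda^L-30/L}=\frac{e}{e-1}+O(1/L),
\]
because $\lambda^L=e^{-1}+O(1/L)$.
\end{proof}

\section{A Lower Bound}
We now show that a list of $o(\log N)$ orders guarantees asymptotically no more than \op{greedy} does.

\begin{theorem}\label{thm:lower}
Consider a switch with $N\ge4$ and any $K\ge1$ orders of its queues. There is an input $\sigma$ such that each of these orders $\pi$ satisfies
\[
\frac{\op{opt}(\sigma)}{\op{prio}_\pi(\sigma)}\ge2-60\sqrt{\frac{K+\log\log N}{\log N}} .
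\]
\end{theorem}

The input will consist of bursts, which \op{opt} can store, and steady streams, which \op{opt} sends at once. An order loses almost all of a stream if burst packets of higher priority are present while the stream lasts. To arrange this for all orders together, we use sets of queues that no order interleaves. Call two disjoint sets \emph{separated} if, in each of the $K$ orders, one of them entirely precedes the other. The following is the usual halving argument for same-type subsets (cf.~\cite{BV98}).

\begin{lemma}\label{lem:separate}
Any set of $2^{K+1}k$ queues contains two separated sets of $k$ queues each.
\end{lemma}
\begin{proof}
Split the set into two equal parts, and go through the orders one by one. Sort the union of the two current parts by the current order. One part has at least half of its elements in the first half of the union, and then the other has at least half of its elements in the second half. Keep exactly half of each part, taken from these respective halves. After $K$ rounds, each part has $k$ elements.
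\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x=\sqrt{\log N/(K+\log\log N)}$. The claim is trivial for $x<6$, so assume that $x\ge6$. Put $b=\lfloor x/3\rfloor\ge2$ and $D=b^2$.

Take $N$ similar queues and let $B$ be their smallest capacity. Cut the range of their values into $\lceil\sqrt N\rceil$ intervals of equal ratio. One interval yields a set $S$ of at least $\sqrt N/2$ queues, with capacities in $[B,2B]$ and with values that agree within a factor of $1+1/\sqrt N$. Since $b+1\le\log N$ and $\log N\ge 36$,
\[
\log\bigl(2^{(K+1)D}(b+1)^{D+1}\bigr)\le2b^2(K+\log\log N)\le\tfrac29\log N\le\log|S| .
\]
We can therefore apply Lemma~\ref{lem:separate} recursively. For every binary string $z$ of length at most $D$, we get a set $S_z\subseteq S$ of at least $(b+1)^{D+1}$ queues, such that $S_{z0}$ and $S_{z1}$ are separated subsets of $S_z$ whenever $|z|<D$.

Let $p_z$ be the probability of the string $z$ when its bits are drawn independently and each equals 1 with probability $1/(b+1)$. Let $T=Bb(b+1)^D$. For $0\le k<D$ we define an input $\sigma_k$. It has one \emph{round} for each string $z$ of length $k$, in lexicographic order, and round $z$ lasts $p_zT$ steps. Two kinds of packets arrive in round $z$:
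\begin{enumerate}[(1)]
\item a \emph{burst} in its first step, in which $(1+1/b)p_zT/B$ queues of $S_{z1}$ receive $B$ packets each;
\item a \emph{stream}, in which one fixed queue of $S_{z0}$ receives a packet in every step.
\end{enumerate}
The number of burst queues is an integer and is at most $(b+1)^{D+1}$. Also, $p_zT$ is an integer and is at least $2Bb$. The input $\sigma_k$ lasts $T$ steps, and no queue is used in two of its rounds. An offline algorithm can send every stream packet at once and keep the bursts until the end, so it sends more than $2T$ packets. We let $\sigma$ be the concatenation of $\sigma_0,\dots,\sigma_{D-1}$, with pauses in which all queues drain.

Fix one of the orders $\pi$. Call a string $z$ with $|z|<D$ \emph{forward} if $S_{z0}$ precedes $S_{z1}$ in $\pi$. Call $z$ \emph{open} if it is forward and there is no forward string $y$ such that $y1$ is a prefix of $z$. Note that $\op{prio}_\pi$ accepts all burst packets. We claim that it does not serve the stream of round $z$ during that round unless $z$ is open.

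If $z$ is not forward, then the burst of round $z$ precedes the stream in $\pi$, and it has more packets than the round has steps. Otherwise, let $y$ be forward with $y1$ a prefix of $z$. The bursts of the rounds with prefix $y0$ contain $(1+1/b)p_{y0}T=p_yT$ packets. They all arrive before round $z$, and they lie in $S_{y0}$, which precedes the stream of round $z$ in $\pi$. The rounds with prefix $y$ are consecutive and last $p_yT$ steps in total. So at least one of these burst packets is present in every step of round $z$. This proves the claim.

If $z$ is not open, the algorithm thus accepts at most $2B\le p_zT/b$ packets of its stream. If $z$ is open, it accepts at most $p_zT$ of them. The strings $z1$ with $z$ open form a prefix-free set, because $z$ is forward and so no open string has the prefix $z1$. Hence
\[
\sum_{z\text{ open}}p_z=(b+1)\sum_{z\text{ open}}p_{z1}\le b+1 ,
\]
where the sums range over strings of all lengths less than $D$. The number of packets that $\op{prio}_\pi$ sends on $\sigma$ is therefore at most
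\[
DT\Bigl(1+\frac1b\Bigr)+\frac{DT}{b}+(b+1)T\le DT\Bigl(1+\frac4b\Bigr),
\]
while the offline algorithm sends at least $2DT$. Taking the values into account,
\[
\frac{\op{opt}(\sigma)}{\op{prio}_\pi(\sigma)}\ge\frac{2}{(1+4/b)(1+1/\sqrt N)}\ge2-\frac8b-\frac2{\sqrt N}\ge2-\frac{10}b\ge2-\frac{60}x .
\]
\end{proof}

To identify the limit above the threshold, we use the lower bound of Bienkowski~\cite{Bie14}. A \emph{fractional} algorithm may send parts of packets, of total size at most 1 per step. His theorem says that for every $\varepsilon>0$ there is an $m$ such that, for every $B$, no fractional online algorithm for $m$ queues of capacity $B$ and value 1 has a competitive ratio below $e/(e-1)-\varepsilon$.

\begin{corollary}\label{cor:threshold}
Consider any sequence of switches with $N\to\infty$. If $K=o(\log N)$, then $\rho(K)\to2$. If $K=\omega(\log N)$, then $\rho(K)\to e/(e-1)$. Moreover, every randomized online algorithm has ratio at least $e/(e-1)-o(1)$ on these switches.
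\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:lower} and the 2-competitiveness of \op{greedy}. If $K=\omega(\log N)$, then Theorem~\ref{thm:upper}, with $L$ growing slowly enough, gives $\rho(K)\le e/(e-1)+o(1)$. It remains to prove the last statement.

Let $\eta=N^{-1/3}$. Cut both ranges of a largest similar set into $\lceil N^{1/3}\rceil$ intervals of equal ratio. This yields at least $N^{1/3}/4$ queues whose values, and whose capacities, agree within a factor of $1+\eta$. Let $B$ be their smallest capacity, and consider only inputs for these queues.

Given a randomized online algorithm, we define a fractional one for capacity $B$. It accepts as much as fits. In each step, it sends from each queue $1/(1+\eta)$ times the probability that the randomized algorithm sends from that queue. By induction over the events, each of its queues holds at least $1/(1+\eta)$ times the expected length of the original queue, so these amounts are available. Its throughput is $1/(1+\eta)$ times the expected number of packets sent by the randomized algorithm. By Bienkowski's theorem, the latter has ratio at least $(e/(e-1)-o(1))/(1+\eta)^2$.
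\end{proof}

\end{document}
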